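# Kernel Meets Tree: Optimal Confidence Bands for the Entire Surface of a Locally Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a confidence band that covers a high dimensional regression function at all points of $[0,1]^d$ simultaneously. The model requires only that the function is Hölder smooth and can be evaluated by reading a bounded number of coordinates, each chosen in light of the values already read. It contains the sparse additive and compound models, the ATLAS model with an unknown longitude, and every smooth function whose gradient is sparse at each point. The band is honest in finite samples for every design. For smoothness $\beta$ and interaction order $k$, its width is of order $(\log(dn)/n)^{\beta/(2\beta+k)}$ whenever the low dimensional marginal densities of the covariates are bounded above and below. This order is minimax optimal, and no restricted eigenvalue or weak dependence condition is used. The same construction selects the relevant variables at all points at once, at the optimal signal strength. If the conditional density of each covariate given the others is bounded above and below, the optimal width is attained in polynomial time.

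## 1 Introduction

Suppose that we observe $n$ copies of $(X,Y)$, where

$$Y=f(X)+\varepsilon,\qquad X\in[0,1]^d, \tag{1.1}$$

and $d$ may far exceed $n$. Some form of sparsity is then needed. The sparse additive model (SpAM) uses the same few covariates everywhere. Lu, Kolar and Liu (2015), henceforth LKL, proposed the more flexible ATLAS model

$$f(x)=f_1(x_1)+\sum_{j=2}^d f_j(x_j,x_1). \tag{1.2}$$

At each value $z$ of the longitude $x_1$, only a few of the charts $f_j(\cdot,z)$ are nonzero, and the active charts change with $z$. LKL obtained an asymptotically honest band for the curve $f_1$.

A band for one curve gives no error statement for the prediction $f(x)$, for the shapes of the charts, or for which covariates matter where. A band for the surface $f$ answers all three questions, but it is not clear that such a band can shrink. Most points of the cube are far from every observation. All $d$ covariates may matter somewhere. Under dependence, their effects can cancel in a low dimensional average.

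We show that such a band exists and determine its optimal width. For a class that extends (1.2) to several unknown, nested longitudes, the width is

$$w_n=\Big(\frac{\log(dn)}{n}\Big)^{\beta/(2\beta+k)}, \tag{1.3}$$

where $k$ is the order of the interactions. If $d$ is polynomial in $n$, this is the supremum norm rate for regression on $k$ known covariates (Stone, 1982).

The proof has three ingredients:

1. A pointwise inequality bounds a locally sparse function by its $k$-variate marginal regressions under a dependent design.
2. An iteration over level sets transfers this inequality to the sample, uniformly over the model.
3. A recursion of kernel-sieve fits, combined with thresholding, gives a polynomial time procedure.

### 1.1 Related Literature

Our work relates to two lines of research.

The first is inference in high dimensional additive models. LKL de-bias a kernel-sieve estimator under restricted eigenvalue and weak dependence conditions. Gregory, Mammen and Wahl (2021) and Bach et al. (2020) treat one component when its basis functions have approximately sparse projections on the others. Guo, Yuan and Zhang (2019) treat the derivative of one component. All of these targets are univariate.

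The second is estimation under structural sparsity. Minimax $L^2$ rates for sparse additive and compound models are due to Raskutti, Wainwright and Yu (2012), Dalalyan, Ingster and Tsybakov (2014), and Yang and Tokdar (2015). Goldenshluger and Lepski (2009) obtain supremum norm rates for structured functions in white noise of fixed dimension. Lafferty and Wasserman (2008) and Bertin and Lecué (2008) estimate at one point when the active set is global. Miller and Hall (2010) select variables locally in fixed dimension. Ausset, Clémençon and Portier (2020) estimate a gradient that is sparse at a given point, at the rate $n^{-1/(4+d)}$. We know of no earlier band of optimal width for the entire surface of a high dimensional compound or ATLAS model under a dependent design.

Several of our tools are borrowed. Inverting multiscale residual tests goes back to Nemirovski (1985), Dümbgen (2003), and Davies, Kovac and Meise (2009). The point here is that tests involving only $k$ coordinates suffice. The decision tree arguments follow Blum and Impagliazzo (1987); see Buhrman and de Wolf (2002). Our algorithm combines the kernel-sieve idea of LKL, prediction bounds over $\ell_1$ balls (Greenshtein and Ritov, 2004), the matching loss of Auer, Herbster and Warmuth (1996), and a pairwise comparison in the spirit of Goldenshluger and Lepski.

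### 1.2 Organization of the Paper

Section 2 describes the model and the procedures. Section 3 states their properties. Section 4 extends them to functions with sparse gradients, and Section 5 discusses limitations. Section 6 proves the main inequality. The remaining proofs are in the appendices.

### 1.3 Notation

Write $[n]=\{1,\dots,n\}$. For $T\subseteq[d]$, the point $(z_T,x_{T^c})$ takes its coordinates in $T$ from $z$ and the others from $x$. The law of $X$ is $P$ and its empirical law is $P_n$.

At resolution $N$, divide $[0,1]$ into equal intervals $I_1,\dots,I_N$. A *cell* $a=(T,z)$, with $z\in[N]^T$, is the set $\{x:x_j\in I_{z_j},\ j\in T\}$. It has order $|T|$, indicator $1_a$, and volume $v_a=N^{-|T|}$. We write $(T',z')\preceq(T,z)$ if $T'\supseteq T$ and $z'_T=z$. A *step function* is constant on each cell of order $d$.

We assume $n\ge2$ and $d\ge k$. Constants $c,C$ may change from line to line. They depend on the fixed model parameters and the confidence level, but never on $n$, $d$, $N$ or $f$.

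## 2 Multiscale Inference under Local Sparsity

Let $\beta>0$ and let $\ell$ be the largest integer below $\beta$. The class $\mathcal H(\beta,L)$ consists of the functions $u$ on $[0,1]$ with $\|u^{(i)}\|_\infty\le L$ for $0\le i\le\ell$ and $|u^{(\ell)}(x)-u^{(\ell)}(y)|\le L|x-y|^{\beta-\ell}$.

**Definition 2.1.** Constant functions have *depth* zero. A function has depth at most $s$ if there is a coordinate $j$ such that fixing $x_j$ at any value leaves a function of depth at most $s-1$. A function has *order* at most $k$ if it is a sum of functions of at most $k$ variables.

For $1\le k\le s$, the class $\mathcal T_d(s,k)$ consists of the functions on $[0,1]^d$ of depth at most $s$ and order at most $k$ whose univariate coordinate sections all lie in $\mathcal H(\beta,L)$.

Thus $f(x)$ is computed by a decision tree that reads at most $s$ real coordinates. Depth $s$ implies order at most $s$, because on a product of two-point sets the tree is a polynomial of degree at most $s$. The choice $k=s$ therefore imposes no additivity.

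**Example 2.2.** A SpAM with $s$ components has depth at most $s$ and order one. A compound model with $m$ components of $k$ variables has depth at most $mk$ and order $k$. The model (1.2) with $s$ active charts has depth at most $s+1$ and order two, whichever covariate is the longitude. Longitudes may also be nested, so that the value of one decides which covariate is the next.

### 2.1 Confidence Band

Let $\sigma$ bound the noise level. Put $n_a=\sum_i1_a(X_i)$ and $\Lambda=\log\{2n(2dn)^k/\alpha\}$. Let $\widehat{\mathcal F}$ be the set of $f'\in\mathcal T_d(s,k)$ such that

$$\Big|\sum_{i=1}^n1_a(X_i)\{Y_i-f'(X_i)\}\Big|\le\sigma\sqrt{2n_a\Lambda} \tag{2.1}$$

for all cells of order at most $k$ at all resolutions $N\le n$. Our band is

$$\mathcal C_n(x)=\Big[\inf_{f'\in\widehat{\mathcal F}}f'(x),\ \sup_{f'\in\widehat{\mathcal F}}f'(x)\Big], \tag{2.2}$$

and it is empty if $\widehat{\mathcal F}$ is empty. Its width is the supremum of the lengths of these intervals.

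For $\beta>1$, we estimate the local active set $S(x)=\{j:\partial_jf(x)\ne0\}$ by

$$\widehat S(x)=\{j:\partial_jf'(x)\ne0\text{ for all }f'\in\widehat{\mathcal F}\}.$$

### 2.2 Comparison to Least Squares Analysis

An $L^2$ error of order $w_n$ is compatible with a spike of height $w_n^{2\beta/(2\beta+k)}$. Interpolating a least squares bound therefore does not give the optimal width.

Uniform convergence within each cell does not give it either. At bandwidth $h=w_n^{1/\beta}$, a cell of order $k$ contains about $h^{-2\beta}\log(dn)$ observations, while a candidate function has about $h^{-k}$ free parameters. When $k>2\beta$, a candidate can use other coordinates to hide its error at the observations in a given cell. We must show that it cannot do so in all cells at once.

### 2.3 Computational Algorithm

The set $\widehat{\mathcal F}$ is not convex, so we also give a polynomial time procedure. Its basic step estimates a step function $g$ of depth at most $D$ and order at most $k$, with $\|g\|_\infty\le\rho$, from noisy values $R_i$. Define

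$$\operatorname{clip}(t)=\max\{-\rho,\min(t,\rho)\},\qquad \Phi(t)=\int_0^t\operatorname{clip}(u)\,du,\qquad M=(4^D+1)^k.$$

For a cell $a$, let $\mathcal U_a$ consist of the sums $\sum_{a'\preceq a}c_{a'}1_{a'}$ over cells of order at most $k$ that satisfy $\sum v_{a'}|c_{a'}|\le2^kM\rho v_a$.

**Algorithm 1** (Recursive kernel-sieve regression). Split the data into equal batches $0,\dots,k+1$. Visit all cells $a=(T,z)$ with $|T|\le2D$, in increasing order of $|T|$.

1. With $y$ uniform on the cube, form the offset
$$o_a(x)=-\sum_{W\subsetneq T}(-1)^{|T\setminus W|}\,\mathbb E_y\,\widehat g_{(W,z_W)}(y_{T\setminus W},x_{T^c}).$$
2. If $|T|>k$, set $\widehat u_a=0$. Otherwise let $\widehat u_a$ minimize, over $u\in\mathcal U_a$, the convex criterion
$$\sum_{i\in\text{batch }|T|}1_a(X_i)\big\{\Phi\big(o_a(X_i)+u(X_i)\big)-R_iu(X_i)\big\}.$$
3. Let $\widehat g_a$ be the restriction of $\operatorname{clip}(o_a+\widehat u_a)$ to $a$, regarded as a function of $x_{T^c}$. Let $\widehat m_a$ be its average over all observations of batch $k+1$.

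Writing $a(T,x)$ for the cell with coordinates $T$ that contains $x$, return

$$\widehat g(x)=\min_{|T|\le D}\ \max_{|T'|\le D}\widehat m_{a(T\cup T',x)}.$$

The full estimator $\widetilde f$ starts from zero and repeatedly applies Algorithm 1 to fresh residuals. After each round it thresholds the coefficients of a piecewise polynomial expansion. Appendix C gives the tuning.

## 3 Theoretical Properties

We use the following assumptions, with constants $0<b\le1\le B$.

**(A1)** (Noise) The pairs $(X_i,\varepsilon_i)$ are i.i.d., and $\mathbb E[e^{u\varepsilon}\mid X]\le e^{u^2\sigma^2/2}$ for all $u$.

**(A2)** (Marginal densities) Every subvector of $X$ with at most $K$ coordinates has a density between $b$ and $B$.

**(A3)** (Conditional densities) The conditional density of each $X_j$ given all other covariates lies between $b$ and $B$.

Assumption (A2) is a higher order version of the trivariate density condition of LKL. Assumption (A3) is needed only for computation. It implies (A2) for every $K$, with constants $b^K$ and $B^K$. It holds if the covariates are independent given a latent variable and their densities given that variable lie in $[b,B]$. It also holds for Markov random fields whose total interaction at each site is bounded. These designs can have correlation bounded away from zero between all pairs of covariates.

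### 3.1 A Sampling Inequality

Let $\mathcal G_N(D,k)$ be the class of step functions at resolution $N$ with depth at most $D$ and order at most $k$. Our first result says that their empirical $k$-variate averages control them at every point of the cube.

**Theorem 3.1.** Fix $D\ge k\ge1$ and $\gamma>0$. Suppose that the $X_i$ are i.i.d. and satisfy (A2) with $K=D+k$. There are $c_0\in(0,1/2]$ and $C$ such that, if $N^{k+\gamma}\log(dn)\le c_0n$, then with probability at least $1-1/n$,

$$\|g\|_\infty\le C\max_a\frac{|P_n(g1_a)|}{v_a}\quad\text{for all }g\in\mathcal G_N(D,k),\qquad \max_a\frac{P_n1_a}{v_a}\le C.$$

Both maxima are over the cells of order at most $k$ at resolution $N$.

The class contains a linear space of dimension $N^k$, so at least $N^k$ observations are necessary. The proof is in Section 6.

### 3.2 Theoretical Results for the Confidence Band

We now state the main theorem.

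**Theorem 3.2.** Suppose that (A1) holds and $f\in\mathcal T_d(s,k)$.

(i) For every $n$, $d$ and design distribution,
$$\mathbb P\big(f(x)\in\mathcal C_n(x)\text{ for all }x\in[0,1]^d\ \big|\ X_1,\dots,X_n\big)\ge1-\alpha.$$

(ii) If (A2) holds with $K=2s+k$, the width of $\mathcal C_n$ is at most $Cw_n$ with probability at least $1-1/n$.

(iii) If in addition $\beta>1$, then with probability at least $1-\alpha-1/n$,
$$\{j:|\partial_jf(x)|>Cw_n^{1-1/\beta}\}\subseteq\widehat S(x)\subseteq S(x)\qquad\text{for all }x\in[0,1]^d. \tag{3.1}$$

For $\beta=2$, the width is of order $(\log(dn)/n)^{2/5}$ in SpAM and $(\log(dn)/n)^{1/3}$ in ATLAS. A chart contrast $f_j(u,z)-f_j(u',z)$ is a difference of two values of $f$, so all such contrasts are covered simultaneously. No minimum signal strength is assumed.

The next theorem shows that neither rate can be improved.

**Theorem 3.3.** Let $X$ be uniform and let $\varepsilon\sim N(0,\sigma^2)$ be independent of $X$, with $\sigma>0$. For every $\epsilon>0$ there is $c>0$ such that the following hold whenever $w_n\le c$.

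(i) Every estimator satisfies $\mathbb P_f(\|\widehat f-f\|_\infty\le cw_n)\le\epsilon$ for some $f\in\mathcal T_d(s,k)$.

(ii) Every band with coverage $1-\alpha$ over $\mathcal T_d(s,k)$ has, for some $f$ in the class, width above $cw_n$ with probability at least $1-\alpha-\epsilon$.

(iii) If $\beta>1$, then for every selection rule there is an $f$ in the class under which (3.1), with $c$ in place of $C$, has probability at most $\epsilon$.

**Remark 3.4.** The value of $K$ is sharp up to a factor $3/2$ when $k=s$. Let $X$ be uniform subject to $X_1+\dots+X_s=X_{s+1}+\dots+X_{2s}$ modulo one. Any $2s-1$ coordinates are independent and uniform. Yet $\cos2\pi(x_1+\dots+x_s)$ and $\cos2\pi(x_{s+1}+\dots+x_{2s})$ agree almost surely, and small multiples of both lie in $\mathcal T_d(s,s)$. No honest band can then shrink.

Finally, the optimal width does not require an exhaustive search over the model.

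**Theorem 3.5.** Suppose that (A1) and (A3) hold. There is an estimator $\widetilde f$, computable in $(dn)^C$ arithmetic operations from the data and $(s,k,\beta,L,\sigma,b,B)$, such that

$$\inf_{f\in\mathcal T_d(s,k)}\mathbb P_f\big(\|\widetilde f-f\|_\infty\le Cw_n\big)\ge1-1/n.$$

In particular, $\widetilde f\pm Cw_n$ is an honest band of optimal order.

## 4 Generalization to Functions with Sparse Gradients

Definition 2.1 postulates a rule that tells us which covariates matter. For continuously differentiable functions, sparsity at each point already implies such a rule. We include a proof of this analytic fact in Appendix D.

**Proposition 4.1.** If $f\in C^1([0,1]^d)$ and $|S(x)|\le s$ for every $x$, then $f$ has depth at most $s(s+1)/2$ and order at most $s$.

The functions used in Theorem 3.3 have $k$-sparse gradients. We therefore obtain the following.

**Corollary 4.2.** Consider all $C^1$ functions with sections in $\mathcal H(\beta,L)$ and $|S(x)|\le s$ everywhere. Under (A1), and (A2) with $K=s(s+2)$, the minimax width of an honest band is of order

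$$\Big(\frac{\log(dn)}n\Big)^{\beta/(2\beta+s)}$$

whenever this quantity is sufficiently small. Under (A3) it is attained in polynomial time.

Continuity of the gradient cannot be dropped. The pyramid $(1/4-\|x-x^0\|_\infty)_+$ has a one-sparse gradient almost everywhere, but a uniform sample misses its support with high probability unless $n\gtrsim2^d$.

## 5 Discussion

Local sparsity permits inference on the entire regression surface at the rate of a $k$-variate problem, with only a logarithmic price for the dimension. There are three limitations.

- The depth is fixed, and our constants grow rapidly with it. The results determine rates and are not tuned for practical use.
- We do not know whether polynomial time is possible under (A2) alone.
- The width is optimal for the surface. For the single curve $f_1$ in (1.2), a dedicated method such as that of LKL may give a narrower band under its own assumptions.

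## 6 Proof of the Sampling Inequality

We first state four lemmas, which are proved in Appendix A.

A *grid* is a product $G=\prod_jG_j$ of finite sets. Let $G(x^1,\dots,x^r)$ be the smallest grid containing the listed points. For a function $g$, let $J(G)$ be the set of coordinates on which its restriction to $G$ depends. The components of $g$ anchored at $y$ are

$$g_T^y(x_T)=\sum_{W\subseteq T}(-1)^{|T\setminus W|}g(x_W,y_{W^c}).$$

A set with at most $4^D$ elements has at most $M=(4^D+1)^k$ subsets of size at most $k$.

**Lemma 6.1.** Let $g$ have depth at most $D$ and order at most $k$.

(i) The set $J(G)$ increases with $G$. If every $|G_j|\le r$, where $r\ge2$, then $|J(G)|\le r^D$.

(ii) The value $g^y_T(x_T)$ is zero unless $|T|\le k$ and $T\subseteq J(G(x,y))$. Its absolute value is at most $2^k\max_{G(x,y)}|g|$. For every $T$,

$$g(x)=\sum_{T'\supseteq T}g^y_{T'}(x_{T'})-\sum_{W\subsetneq T}(-1)^{|T\setminus W|}g(x_W,y_{T\setminus W},x_{T^c}). \tag{6.1}$$

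(iii) Let $\zeta$ take each coordinate from $x$ or $y$ by independent fair coins. Each value of $g$ on $G(x,y)$ is taken by $g(\zeta)$ with probability at least $2^{-D}$.

(iv) Under (A2), every nonnegative step function $\phi$ of depth at most $K$ satisfies $b\int\phi\le P\phi\le B\int\phi$.

For the rest of this section, assume the conditions of Theorem 3.1. We identify $g\in\mathcal G_N(D,k)$ with a function on $[N]^d$. Random points $\xi,x,y$ are independent and uniform.

A grid $G$ *sees* the cell $(T,z)$ if $|T|\le k$, $T\subseteq J(G)$, and $z\in\prod_{j\in T}G_j$. Put

$$t(a)=P(g1_a)/v_a,\qquad t^*(G)=\max\{|t(a)|:G\text{ sees }a\}.$$

The next lemma is the population version of the theorem, in pointwise form.

**Lemma 6.2.** For every fixed $\xi$, we have $g(\xi)^2\le C\,\mathbb E_{x,y}\,t^*(G(\xi,x,y))^2$.

For a family $\mathcal A$ of cells of order at most $k$, put $\phi_{\mathcal A}=\sum_{a\in\mathcal A}1_a$ and $v(\mathcal A)=\sum_{a\in\mathcal A}v_a$. Call $\mathcal A$ *thin* if $\phi_{\mathcal A}\le M$ everywhere.

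**Lemma 6.3.** For any family $\mathcal D$ of cells of order at most $k$,

$$\mathbb P\big(G(\xi,x,y)\text{ sees a cell of }\mathcal D\big)\le3^k\max\{v(\mathcal B):\mathcal B\subseteq\mathcal D\text{ is thin}\}.$$

**Lemma 6.4.** Let $\delta=N^k\log(dn)/n$. With probability at least $1-1/n$, for all thin $\mathcal A,\mathcal B$ and all $\epsilon\in(0,1]$,

$$|(P_n-P)(\phi_{\mathcal A}\phi_{\mathcal B})|\le\epsilon\,v(\mathcal B)+\frac{C\delta}{\epsilon}\{v(\mathcal A)+v(\mathcal B)\}.$$

*Proof of Theorem 3.1.* Work on the event of Lemma 6.4. Taking $\mathcal A=\mathcal B=\{a\}$ and $\epsilon=1$ gives $P_n1_a\le Cv_a$.

Let $\|g\|_\infty=1$. Suppose that $|P_n(g1_a)|\le\eta v_a$ for all cells of order at most $k$, where $\eta$ is a small constant chosen below. Let $\lambda(\tau)$ be the volume of $\{|g|>\tau\}$. We will show that, if $\delta\le c\eta^2$,

$$\lambda(C_*\tau)\le C\delta\eta^{-4}\lambda(\tau)\qquad\text{for }\eta\le\tau\le1. \tag{6.2}$$

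Here $C_*\ge2$, and none of the constants depends on $\eta$.

*Step 1: the large coefficients occupy little volume.* Let $\mathcal A_y=\{(T,z):|g^y_T(z)|>2^k\tau\}$. It is thin by Lemma 6.1(i) and (ii). When $x$ and $y$ are uniform, so is $\zeta$. Lemma 6.1(iii) therefore gives

$$\mathbb E_y\,v(\mathcal A_y)\le M\,\mathbb P\Big(\max_{G(x,y)}|g|>\tau\Big)\le2^DM\lambda(\tau).$$

Fix $y$ such that $\mathcal A=\mathcal A_y$ satisfies $v(\mathcal A)\le2^DM\lambda(\tau)$. By (6.1) with $T=\emptyset$,

$$g=g'+g'',\qquad g''=\sum_{(T,z)\in\mathcal A}g^y_T(z)1_{(T,z)},\qquad\|g'\|_\infty\le2^kM\tau.$$

The coefficients of $g''$ are bounded by $2^k$.

*Step 2: few population averages are large.* Write

$$v_at(a)=P_n(g1_a)+(P-P_n)(g'1_a)+(P-P_n)(g''1_a).$$

The first two terms together are at most $C_1\tau v_a$ in absolute value. Let $\mathcal D=\{a:|t(a)|>(C_1+1)\tau\}$. Take a thin $\mathcal B\subseteq\mathcal D$ on which $t$ has constant sign. Summing over $\mathcal B$, and applying Lemma 6.4 with $\epsilon=2^{-k-2}\tau$, we get

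$$\begin{aligned}\tau v(\mathcal B)&\le|(P-P_n)(g''\phi_{\mathcal B})|\le2^{k+1}\max_{\mathcal A'\subseteq\mathcal A}|(P-P_n)(\phi_{\mathcal A'}\phi_{\mathcal B})|\\&\le\frac\tau2v(\mathcal B)+\frac{C\delta}\tau\{v(\mathcal A)+v(\mathcal B)\}.\end{aligned}$$

Since $\delta\le c\tau^2$, this gives $v(\mathcal B)\le C\delta\tau^{-2}\lambda(\tau)$. Splitting by sign extends the bound to every thin $\mathcal B\subseteq\mathcal D$.

*Step 3: the level set shrinks.* Let $\pi(\xi)$ be the conditional probability, given $\xi$, that $G(\xi,x,y)$ sees a cell of $\mathcal D$. Lemma 6.3 gives $\mathbb E\pi(\xi)\le C\delta\tau^{-2}\lambda(\tau)$. Since $|t(a)|\le B$, Lemma 6.2 gives

$$g(\xi)^2\le C\{\tau^2+\pi(\xi)\}.$$

For a large enough constant $C_*$, the inequality $|g(\xi)|>C_*\tau$ thus forces $\pi(\xi)>\tau^2$. Markov's inequality proves (6.2).

*Step 4: iteration.* Set $R=\lceil D/\gamma\rceil$ and $\eta=C_*^{-R-1}$. We have $\delta\le c_0N^{-\gamma}$. Choose $c_0$ so small that (6.2) applies with a factor at most $N^{-\gamma}/2$. Iterating $R$ times from $\tau=\eta$ yields

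$$\lambda(1/C_*)\le(N^{-\gamma}/2)^R<N^{-D}.$$

At a point where $|g|=1$, however, the tree reads at most $D$ coordinates. So $|g|=1$ on a cell of volume at least $N^{-D}$. This contradiction proves the theorem. □

## A Auxiliary Lemmas for the Sampling Inequality

### A.1 Proof of Lemma 6.1

(i) Monotonicity is clear. Restricted to $G$, the tree has at most $1+r+\dots+r^{D-1}\le r^D$ internal nodes. The function does not depend on a coordinate that is never read.

(ii) Let $E_j$ be the operator that sets coordinate $j$ to $y_j$. Then

$$g_T^y=\prod_{j\in T}(I-E_j)\prod_{j\notin T}E_j\,g.$$

If $|T|>k$, this operator annihilates every function of at most $k$ variables. If $j\in T\setminus J(G(x,y))$, the terms of $g^y_T(x_T)$ cancel in pairs. The size bound is immediate. Finally, $\sum_{T'\supseteq T}g^y_{T'}=\prod_{j\in T}(I-E_j)g$ for every function $g$, and expanding the product gives (6.1).

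(iii) With probability at least $2^{-D}$, the point $\zeta$ agrees with a given point of the grid on all coordinates read there.

(iv) The leaves of the tree partition the cube into cells of order at most $K$, and $\phi$ is constant on each. □

### A.2 Proof of Lemma 6.2

Put

$$\Theta^2=\mathbb E_{x,y}\,t^*(G(\xi,x,y))^2,\qquad A_T=\mathbb E_x\,g(\xi_T,x_{T^c})^2,\qquad A_T^-=\sum_{W\subsetneq T}A_W.$$

We claim that

$$A_T\le C(A_T^-+\Theta^2)\qquad\text{for }|T|\le D. \tag{A.1}$$

If $|T|>k$, the first sum in (6.1) vanishes. Evaluating at $(\xi_T,x_{T^c})$, squaring, and averaging over $x,y$ gives $A_T\le2^{|T|}A_T^-$.

Now let $|T|\le k$, $a=(T,\xi_T)$, and $x'=(\xi_T,x_{T^c})$. Multiply (6.1) by $g1_a/v_a$, integrate against $P$, and average over $y$. The left side is at least $bA_T$ by Lemma 6.1(iv), since $g^21_a$ has depth at most $D+k$.

The first sum contributes

$$\mathbb E_{x,y}\sum_{T'\supseteq T,\ |T'|\le k}g^y_{T'}(x'_{T'})\,t\big((T',x'_{T'})\big).$$

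At most $M$ summands are nonzero. Each corresponding cell is seen by $G(x',y)$, and hence by the larger grid $G(\xi,x,y)$. Lemma 6.1(iii) gives

$$\mathbb E_{x,y}\max_{G(x',y)}g^2\le2^{D-|T|}(A_T+A_T^-).$$

By the Cauchy–Schwarz inequality, the contribution is at most $C\Theta(A_T+A_T^-)^{1/2}$.

In the second sum, the function $g(\xi_W,y_{T\setminus W},\cdot)^21_a$ has depth at most $D+k$. The Cauchy–Schwarz inequality and Lemma 6.1(iv) bound the contribution of $W$ by $B(A_TA_W)^{1/2}$. Altogether,

$$bA_T\le C\Theta(A_T+A_T^-)^{1/2}+C(A_TA_T^-)^{1/2},$$

which implies (A.1).

Induction on $|T|$ now gives $A_T\le C\Theta^2$ for $|T|\le D$. If $T$ is the set of coordinates read at $\xi$, then $A_T=g(\xi)^2$. □

### A.3 Proof of Lemma 6.3

Write $G=G(\xi,x,y)$. For $a=(T,z)$, let $G+z$ be the grid obtained by adding $z_j$ to $G_j$ for each $j\in T$.

If $G$ sees $a$, each $z_j$ is supplied by one of the three points. There are at most $3^k$ assignments of points to coordinates, and each corresponding event has probability $v_a$. Conditioning on such an event amounts to overwriting the assigned entries by $z$. The resulting grid is contained in $G+z$. By monotonicity,

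$$\mathbb P(G\text{ sees }a)\le3^kv_a\,\mathbb P\big(T\subseteq J(G+z)\big).$$

Summing over $\mathcal D$ bounds the required probability by $3^k\mathbb E\,v(\mathcal B_G)$, where

$$\mathcal B_G=\{(T,z)\in\mathcal D:T\subseteq J(G+z)\}.$$

Any cell of $\mathcal B_G$ containing a point $u$ has $T\subseteq J(G(\xi,x,y,u))$. There are at most $M$ such cells, so $\mathcal B_G$ is thin. □

### A.4 Proof of Lemma 6.4

The function $\phi=\phi_{\mathcal A}\phi_{\mathcal B}$ takes values in $[0,M^2]$, and $P\phi^2\le M^3Bv(\mathcal B)$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,

$$|(P_n-P)\phi|\le\sqrt{2M^3Bv(\mathcal B)u/n}+M^2u/n.$$

There are at most $(2dn)^k$ cells, and so at most $\{2(2dn)^k\}^m$ pairs with $|\mathcal A|+|\mathcal B|=m$. Take $u=Cm\log(dn)$ and apply a union bound over all pairs and all $m\ge1$. Since $m\le N^k\{v(\mathcal A)+v(\mathcal B)\}$, we have $u/n\le C\delta\{v(\mathcal A)+v(\mathcal B)\}$. The inequality $\sqrt{pq}\le\epsilon p+q/\epsilon$ completes the proof. □

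## B Properties of the Confidence Band

### B.1 Proof of Theorem 3.2

There are at most $n(2dn)^k$ tests. Given the design, the true function fails each with probability at most $2e^{-\Lambda}$. Hence $f\in\widehat{\mathcal F}$ with conditional probability at least $1-\alpha$, which proves (i).

For $\beta>1$, every $u\in\mathcal H(\beta,2L)$ satisfies

$$\|u'\|_\infty\le C(\|u\|_\infty/t+t^{\beta-1})\qquad\text{for all }t>0. \tag{B.1}$$

For $t\le1$, this follows by applying Markov's polynomial inequality to a Taylor polynomial of $u$ on an interval of length $t$. For $t>1$, it follows from $\|u'\|_\infty\le2L$. Consequently, for every $\beta>0$ and $\epsilon>0$,

$$|u(x)-u(x')|\le\epsilon\|u\|_\infty+C_\epsilon N^{-\beta}\qquad\text{if }|x-x'|\le1/N. \tag{B.2}$$

This is immediate when $\beta\le1$. Otherwise take $t=C/(\epsilon N)$ in (B.1).

Apply Theorem 3.1 with $D=2s$, $\gamma=2\beta$, and

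$$N=\big\lfloor\{c_0n/\log(dn)\}^{1/(2\beta+k)}\big\rfloor.$$

If $N=0$, then $w_n\ge c$ and the trivial bound $2L$ on the width suffices.

Otherwise take $f',f''\in\widehat{\mathcal F}$ and put $g=f'-f''$. It has depth at most $2s$ and order at most $k$. Let $\bar x$ be the center of the cell of order $d$ containing $x$, and let $\bar g(x)=g(\bar x)$. Then $\bar g\in\mathcal G_N(2s,k)$. On $G(x,\bar x)$, at most $2^{2s}$ coordinates affect $g$. Changing them one at a time and using (B.2) gives

$$\|g-\bar g\|_\infty\le2^{2s}(\epsilon\|g\|_\infty+C_\epsilon N^{-\beta}).$$

Both candidates pass (2.1), and $P_n1_a\le Cv_a$. Hence $|P_n(g1_a)|\le Cv_a\sqrt{N^k\Lambda/n}$. Theorem 3.1 applied to $\bar g$ gives

$$\|g\|_\infty\le C\sqrt{N^k\Lambda/n}+C\|g-\bar g\|_\infty.$$

Choose $\epsilon$ small enough to absorb the resulting multiple of $\|g\|_\infty$. Then $\|g\|_\infty\le Cw_n$, which proves (ii).

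On the same event, (B.1) with $t=w_n^{1/\beta}$ gives $\|\partial_jg\|_\infty\le Cw_n^{1-1/\beta}$ for every $j$. When $f\in\widehat{\mathcal F}$, both inclusions in (3.1) follow. □

### B.2 Proof of Theorem 3.3

Let $N=\lceil w_n^{-1/\beta}\rceil$. Take a smooth $\varphi$ supported in $(0,1)$ with $0\le\varphi\le1=\varphi(1/2)$. For each cell $a=(T,z)$ of order $k$, define

$$f_a(x)=\kappa N^{-\beta}\prod_{j\in T}\varphi(Nx_j-z_j+1).$$

For small $\kappa$, these functions lie in $\mathcal T_d(s,k)$. Their sample laws satisfy

$$\mathrm{KL}(\mathbb P_{f_a},\mathbb P_0)\le\frac{n\kappa^2N^{-2\beta-k}}{2\sigma^2}\le\frac{\kappa^2\log(dn)}{2\sigma^2}.$$

Their number $Q$ is at least $dN/k$. We have $dn\le(dN)^{2\beta+k}\log(dn)$ and $\log(dn)\le\sqrt{dn}$. It follows that $\log Q\ge\log(dn)/(8\beta+4k)$ once $N\ge k^2$.

For disjoint events $E_a$, Fano's inequality gives

$$\frac1Q\sum_a\mathbb P_{f_a}(E_a)\le\frac{\max_a\mathrm{KL}(\mathbb P_{f_a},\mathbb P_0)+\log2}{\log Q}.$$

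This is at most $\epsilon$ if $\kappa$ and $w_n$ are small enough.

At points of $a$ whose coordinates outside $T$ are zero, every other $f_{a'}$ vanishes together with its gradient. Among these points, $f_a$ reaches $\kappa N^{-\beta}$ and one of its partial derivatives reaches at least $\kappa N^{1-\beta}$. For small $c$, the success events in (i) are therefore disjoint, and so are those in (iii). Part (ii) follows by applying (i) to the midpoint of the band. □

## C Analysis of the Algorithm

We first analyze one call to Algorithm 1.

**Lemma C.1.** Assume (A1) and (A3). Let $g\in\mathcal G_N(D,k)$ with $\|g\|_\infty\le\rho$, and let $R_i=g(X_i)+e(X_i)+\varepsilon_i$ with $\|e\|_\infty\le\eta$. Suppose that the batch size $m\le n$ satisfies

$$(\sigma+\rho)\sqrt{N^k\log(dn)/m}\le\eta\le\rho.$$

Then $\|\widehat g-g\|_\infty\le C\sqrt{\rho\eta}$ with probability at least $1-n^{-2}$, and $\widehat g$ can be evaluated in $(dn)^C$ operations. The constant depends only on $D,k,b,B$.

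*Proof.* By (A3), the conditional density of $X_T$ given $X_{T^c}$ lies in $[b^{|T|},B^{|T|}]$. Thus, for nonnegative $\phi$, a cell $a=(T,z)$ with $|T|\le2D$, and uniform $y$,

$$v_a^{-1}\mathbb E[1_a(X)\phi(X_{T^c})]\asymp\mathbb E\phi(X_{T^c}),\qquad\mathbb E\phi(y_T,X_{T^c})\le C\,\mathbb E\phi(X). \tag{C.1}$$

Let $\Delta_a^2=\mathbb E\{\widehat g_a(X_{T^c})-g(z,X_{T^c})\}^2$. Define $u_a=1_a\,\mathbb E_y\sum_{T'\supseteq T}g^y_{T'}$. By Lemma 6.1(ii), $u_a\in\mathcal U_a$, and $u_a=0$ if $|T|>k$. Average (6.1) over $y$, and apply Jensen's inequality and (C.1). This gives

$$v_a^{-1}P\{1_a(o_a+u_a-g)^2\}\le C\sum_{W\subsetneq T}\Delta^2_{(W,z_W)}. \tag{C.2}$$

Suppose that $|T|\le k$. Condition on the earlier batches, so that $o_a$ is fixed, and let $P_m$ be the empirical law of the current batch. Put

$$\psi_u=\Phi(o_a+u)-\Phi(o_a)-gu,$$

which vanishes outside $a$. The algorithm minimizes $P_m\psi_u-P_m\{(R-g)u\}$. We bound its two random terms, using $N^k\log(dn)\le m$. Each bound below can be made to fail with probability at most any fixed power of $1/(dn)$.

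First, Chernoff's inequality and (A1) give $|P_m\{(R-g)1_{a'}\}|\le C\eta v_{a'}$ for all cells of order at most $k$. Hence

$$\sup_{u\in\mathcal U_a}|P_m\{(R-g)u\}|\le C\rho\eta v_a.$$

Second, $\psi_u(x)$ is a $2\rho$-Lipschitz function of $u(x)$ that vanishes at zero. Let $\omega_i$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, for $p\ge1$,

$$\Big\|\sup_{u\in\mathcal U_a}|(P_m-P)\psi_u|\Big\|_p\le C\rho^2v_a\Big\|\max_{a'}\frac{|\sum_i\omega_i1_{a'}(X_i)|}{mv_{a'}}\Big\|_p.$$

Take $p$ to be a large multiple of $\log(dn)$. Bernstein's inequality bounds the last norm by $C\sqrt{N^k\log(dn)/m}$. By Markov's inequality, the supremum is at most $C\rho\eta v_a$ with probability at least $1-e^{-p}$.

It follows that $P\psi_{\widehat u_a}\le P\psi_{u_a}+C\rho\eta v_a$, even if the averaged criterion is minimized only to accuracy $\rho\eta v_a$. For real numbers $w$ and $|g|\le\rho$,

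$$\tfrac12\{\operatorname{clip}(w)-g\}^2\le\Phi(w)-\Phi(g)-g(w-g)\le\tfrac12(w-g)^2.$$

Combining these inequalities with (C.1) and (C.2) gives

$$\Delta_a^2\le C\rho\eta+C\sum_{W\subsetneq T}\Delta^2_{(W,z_W)}.$$

For $|T|>k$, the same bound follows directly from (C.1) and (C.2), since clipping reduces the error. A union bound and induction give $\Delta_a\le C\sqrt{\rho\eta}$ for all visited cells. Hoeffding's inequality on the last batch then gives

$$|\widehat m_a-\mathbb Eg(z,X_{T^c})|\le C\sqrt{\rho\eta}.$$

Let $T_0$ be the set of coordinates read at $x$. If $T\supseteq T_0$, then $\mathbb Eg(x_T,X_{T^c})=g(x)$. Choosing $T_0$ in the outer minimum bounds $\widehat g(x)-g(x)$ from above. Choosing $T_0$ in the inner maximum bounds it from below.

There are polynomially many cells, and the recursion has bounded depth and polynomial branching. Each fit minimizes a smooth convex function over a weighted $\ell_1$ ball of polynomial dimension, to inverse polynomial relative accuracy. The total cost is therefore polynomial. □

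*Proof of Theorem 3.5.* If $w_n>1$, return zero. Otherwise let $N=\lceil w_n^{-1/\beta}\rceil$.

*The expansion.* Place $r=\ell+1$ equally spaced interior nodes in each of the $N$ intervals. For a node $z$, let $p_z$ be its Lagrange polynomial on its interval and zero elsewhere. Let every coordinate of $y$ equal the first node. For an array indexed by sets $|T|\le k$ and tuples $z$ of nodes, put

$$F_\vartheta(x)=\sum_{T,z}\vartheta_{T,z}\prod_{j\in T}p_{z_j}(x_j).$$

Let $\theta_{T,z}=f^y_T(z)$. Let $G_x$ be the grid whose $j$th factor consists of $y_j$ and the nodes in the interval of $x_j$. By Lemma 6.1 applied to $f$, only sets $T\subseteq J(G_x)$ contribute to $F_\theta(x)$, and only sets $T\subseteq J(G(x,y))$ contribute to $f(x)$. There are boundedly many of each. Interpolating one coordinate at a time approximates each $f_T^y$ within $CN^{-\beta}$. Hence

$$\|f-F_\theta\|_\infty\le Cw_n.$$

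Suppose that $\operatorname{supp}\vartheta\subseteq\operatorname{supp}\theta$ and $\|\vartheta\|_\infty\le\rho$. Then $F_\vartheta$ has three properties.

- It is bounded by $C_0\rho$, and it varies by at most $C\rho/q$ on each cell of order $d$ at resolution $qN$. This holds because boundedly many terms are active on such a cell.
- It has order at most $k$ and depth at most $D=(r+1)^s$. To see this, run the tree of $f$ on all of $G_x$, reading $x_j$ only when coordinate $j$ is requested. At most $D$ coordinates are read, and they include $J(G_x)$.
- Its anchored components at the nodes are the coefficients $\vartheta_{T,z}$. Indeed, $\vartheta_{T,z}=0$ whenever some $z_j=y_j$.

*One round.* We maintain an array $\widetilde\theta$ such that

$$\operatorname{supp}\widetilde\theta\subseteq\operatorname{supp}\theta,\qquad\|\widetilde\theta-\theta\|_\infty\le\rho. \tag{C.3}$$

Initially $\widetilde\theta=0$ and $\rho=2^kL$. Fix a large integer $q$, and suppose that $\rho\ge qw_n$.

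Let $g$ be the step function at resolution $qN$ that agrees with $F_{\theta-\widetilde\theta}$ at the cell centers. Apply Algorithm 1 to the residuals $Y_i-F_{\widetilde\theta}(X_i)$, with bound $C_0\rho$ and fresh batches of size

$$m=\lceil C_qN^k\log(dn)/\rho^2\rceil.$$

For large enough $C_q$, Lemma C.1 applies conditionally on the earlier rounds, with $\eta=C\rho/q$. It estimates $F_{\theta-\widetilde\theta}$ uniformly within $C\rho/\sqrt q$, where $C$ does not depend on $q$.

Add the anchored components of $\widehat g$ at the nodes to $\widetilde\theta$. For large $q$, every resulting entry is within $\rho/4$ of the corresponding entry of $\theta$. Set to zero all entries of absolute value at most $\rho/4$. Then (C.3) holds with $\rho/2$.

*Termination.* Repeat while $\rho\ge C'w_n$, where $C'\ge q$. The batch sizes grow geometrically, and $N^k\log(dn)\le2^knw_n^2$. For a large enough constant $C'$, all rounds together therefore use at most $n$ observations. In particular there are at most $n$ rounds, and all succeed with probability at least $1-1/n$. On this event, $\widetilde f=F_{\widetilde\theta}$ satisfies $\|\widetilde f-f\|_\infty\le Cw_n$. □

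## D Proof of Proposition 4.1

*Depth.* Let $r=\max_x|S(x)|$. If $r=0$, then $f$ is constant. Otherwise take $x$ with $|S(x)|=r$ and write $S=S(x)$.

Near $x$, the partial derivatives in $S$ are nonzero, so all others vanish. Hence $f$ and $\nabla f$ locally depend only on the coordinates in $S$. The same holds near any point with the same gradient. The subset of the fiber $\{y:y_S=x_S\}$ on which $\nabla f(y)=\nabla f(x)$ is thus open and closed, so it is the whole fiber.

Two supports of size $r$ cannot be disjoint, since their fibers would meet at a point having both supports. After reading the coordinates in $S$, we are therefore left with a function whose gradient has at most $r-1$ nonzero entries everywhere. Induction bounds the depth by $r(r+1)/2$.

*Order.* For a box $R\subset\mathbb R^p$, let $\Delta_RF$ be the alternating sum of $F$ over its vertices. This quantity is additive under subdivision of $R$. We prove the following claim by induction on $p$.

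*If $F$ is $C^1$ on a box and $\prod_{j\le p}\partial_jF\equiv0$, then $\Delta_R(\phi\circ F)=0$ for every sub-box $R$ and every polynomial $\phi$.*

Power sums determine a finite multiset. The conclusion thus says that some bijection from the even to the odd vertices of $R$ preserves $F$. For $p=1$, the function $F$ is constant and the claim holds.

For $p>1$, write the argument as $(t,y)$. Let $\chi_\epsilon$ denote soft thresholding at $\epsilon>0$, and put

$$H_\epsilon=\phi'(F)\,\chi_\epsilon(\partial_tF).$$

Fix $(t_0,y_0)$. We show that $\Delta_{R'}H_\epsilon(t_0,\cdot)=0$ for every box $R'$ in a neighborhood of $y_0$. If $\partial_tF(t_0,y_0)=0$, then $H_\epsilon$ vanishes nearby.

Otherwise $\partial_tF\ne0$ on a box neighborhood $I\times V$. The induction hypothesis applies to $F(t,\cdot)$ on $V$ for each $t\in I$. Fix $R'\subseteq V$. For each bijection $\pi$ from its even to its odd vertices, let

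$$I_\pi=\{t\in I:F(t,v)=F(t,\pi v)\text{ for all even }v\}.$$

These finitely many closed sets cover $I$, so the union of their interiors is dense. On the interior of $I_\pi$, the bijection also preserves $\partial_tF$, and hence $\Delta_{R'}H_\epsilon(t,\cdot)=0$. By continuity, this holds at $t_0$.

Compactness and subdivision extend the identity to every box $R'$. Let $\epsilon\to0$ and integrate in $t$. This proves the claim.

Apply the claim with $\phi(u)=u$ to any $s+1$ coordinates of $f$, holding the others fixed. It gives $f^y_T=0$ for $|T|>s$. Since $f=\sum_Tf^y_T$, the order is at most $s$. □

## References

Auer, P., Herbster, M. and Warmuth, M. (1996). Exponentially many local minima for single neurons. *NIPS* 8.

Ausset, G., Clémençon, S. and Portier, F. (2020). Nearest neighbour based estimates of gradients. arXiv:2006.15043.

Bach, P., Klaassen, S., Kueck, J. and Spindler, M. (2020). Estimation and uniform inference in sparse high-dimensional additive models. arXiv:2004.01623.

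Bertin, K. and Lecué, G. (2008). Selection of variables and dimension reduction in high-dimensional non-parametric regression. *Electron. J. Stat.* 2.

Blum, M. and Impagliazzo, R. (1987). Generic oracles and oracle classes. *FOCS*.

Buhrman, H. and de Wolf, R. (2002). Complexity measures and decision tree complexity: a survey. *Theoret. Comput. Sci.* 288.

Dalalyan, A., Ingster, Y. and Tsybakov, A. (2014). Statistical inference in compound functional models. *Probab. Theory Related Fields* 158.

Davies, P. L., Kovac, A. and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. *Ann. Statist.* 37.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9.

Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. *Probab. Theory Related Fields* 143.

Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli* 10.

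Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* 49.

Guo, Z., Yuan, W. and Zhang, C.-H. (2019). Decorrelated local linear estimator. arXiv:1907.12732.

Lafferty, J. and Wasserman, L. (2008). Rodeo: sparse, greedy nonparametric regression. *Ann. Statist.* 36.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lu, J., Kolar, M. and Liu, H. (2015). Kernel meets sieve: post-regularization confidence bands for sparse additive model. arXiv:1503.02978.

Miller, H. and Hall, P. (2010). Local polynomial regression and variable selection. arXiv:1006.3342.

Nemirovski, A. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* 23.

Raskutti, G., Wainwright, M. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* 13.

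Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Yang, Y. and Tokdar, S. (2015). Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.* 43.
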